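# OPTIMAL-ORDER GUARANTEES FOR SPARSE RECONSTRUCTION FROM CORRUPTED MEASUREMENTS BY ℓ_p MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study when the global minimizer of a weighted $\ell_p$ program, $0<p\le1$, recovers every $K_1$-sparse signal in $\mathbb R^n$ from $m$ measurements, any $K_2$ of which may be corrupted. We extend a recovery theorem of Filipović to a wider class of restricted isometry conditions, including an $\ell_p$ variant. For $K_1\ge2$, we show that the least number of measurements, over all matrices and weights, is
$$2K_2+\Theta\big(K_1+pK_1\log(en/K_1)+pK_2\big),$$
with absolute constants. Gaussian matrices attain this bound. For them, and $K_1\ge3$, we also determine up to absolute constants the gap between the number of correctable errors and $\rho_pm$, where $\rho_p$ is the known threshold of $\ell_p$ decoding. No matrix lets the program correct a fraction $\rho_p+6/\sqrt{K_1}$.

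**Index Terms:** Compressive sensing, Gross errors, Nonconvex optimization, Restricted isometry, Chaining

## 1. INTRODUCTION

Compressed sensing recovers a sparse vector $x\in\mathbb R^n$ from a few linear measurements $Ax$, where $A\in\mathbb R^{m\times n}$. If some of the data are grossly wrong, one observes instead
$$y=Ax+\Omega f. \tag{1}$$
Here $\Omega\in\mathbb R^{m\times l}$ has orthonormal columns and $f$ is sparse. The basic case is $\Omega=I$. For $0<p\le1$ and $\lambda>0$, Filipović [1] proposed the program
$$\min_{\hat x,\hat f}\ \|\hat x\|_p^p+\lambda\|\hat f\|_p^p\quad\text{subject to}\quad A\hat x+\Omega\hat f=y. \tag{2}$$
Let $1\le K_1\le n$ and $0\le K_2\le l$. We say that (2) *recovers at order* $(K_1,K_2)$ if every pair with $\|x\|_0\le K_1$ and $\|f\|_0\le K_2$ is the unique global minimizer for its own data.

The main theorem of [1] deduces recovery from a Euclidean restricted isometry property (RIP) of $\Phi=[A\ \Omega]$. For square $\Omega$, its hypothesis forces $K_2<m/3$, and $K_2<m/5$ when $p=1$. That paper also suggests that the $\ell_p$ variant of the RIP does not extend to corrupted measurements.

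We give such an extension and determine how many errors (2) can correct. Write
$$\Lambda=\log\frac{en}{K_1},\qquad \Delta=K_1+pK_1\Lambda+p\sqrt{mK_1\Lambda}. \tag{3}$$
Let $G$ be standard normal. Define $\theta$ by $\mathbb E|G|^p1_{\{|G|>\theta\}}=\frac12\mathbb E|G|^p$, and put $\rho_p=\mathbb P(|G|>\theta)$. As $p$ goes from $0$ to $1$, $\rho_p$ decreases from $1/2$ to $0.239\ldots$ [2]. Throughout, $C$ and $c$ denote positive absolute constants, which may change between occurrences. In particular, they do not depend on $p$.

- Theorem 1 is a deterministic criterion. It contains the theorem of [1], with a better constant, and an $\ell_p$ variant.
- Theorem 2 shows that a Gaussian matrix, with an explicit $\lambda$, gives recovery whenever $K_2\le\rho_pm-C\Delta$, with probability at least $1-e^{-K_1\Lambda}$.
- Theorem 3 shows that, for square $\Omega$ and $K_1\ge2$, recovery with any matrix requires $K_2<(\rho_p+6/\sqrt{K_1})m$. Together with Theorem 2, it shows that the least possible $m$ is
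$$m=2K_2+\Theta(K_1+pK_1\Lambda+pK_2). \tag{4}$$
- Theorem 4 shows that, for square $\Omega$ and $K_1\ge3$, recovery with a Gaussian matrix requires $K_2\le\rho_pm-c\Delta$, with probability at least $1-C/\sqrt{K_1\Lambda}$.

### 1.1. Previous work

For $p=1$, model (1) was studied in [3]. Li [4] introduced the RIP with two sparsity levels and showed that Gaussian matrices tolerate a small constant fraction of errors. Better RIP conditions followed in [5, 6]. For example, [6] gives $\delta_{2K_1,2K_2}<1/2$ for a suitable $\lambda$. We do not try to optimize these Euclidean constants. The bounds in [7] concern a pair $(x,f)$ fixed independently of $A$, whereas our errors may depend on $A$.

Without corruptions, Chartrand and Staneva [8] used an $\ell_p$ variant of the RIP to show that $m$ of order $K_1+pK_1\Lambda$ suffices. A matching lower bound is in [9]. These results give the case $K_2=0$ of (4).

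The constant $\rho_1$ was found by Dwork, McSherry and Talwar [10], and $\rho_p$ by Wang, Xu and Tang [2]. Both papers obtain it as the threshold for decoding dense signals with tall Gaussian matrices. Theorem 3 shows that no other matrix does asymptotically better.

The closest result to Theorem 2 is due to Karmalkar and Price [11]. They correct a fraction $\rho_1-\varepsilon$ for sparse signals, with $m$ of order $\varepsilon^{-4}K_1$ times a logarithm. Their estimator is $\ell_1$ regression over an $\ell_1$ ball, and their exact recovery guarantee needs $\|x\|_1$ to be known. They suspected that (2) with $p=1$ does not come close to $\rho_1$. Theorems 2 and 4 show that it does, and that the correct dependence is $\varepsilon^{-2}$. They also give the correct dependence for every $p<1$.

### 1.2. Organization of the paper

Section 2 proves the deterministic criterion and then treats Gaussian matrices. Section 3 proves the converse results. Section 4 concludes.

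## 2. RESTRICTED ISOMETRY PROPERTY

Let $[v]_k$ be the sum of the $k$ largest numbers $|v_i|^p$, and put
$$\sigma_k(v)=\|v\|_p^p-[v]_k,\qquad D_k(v)=\|v\|_p^p-2[v]_k.$$
We use the standard null space criterion (cf. [12]) in the following form.

**Lemma 1.** *Program (2) recovers at order $(K_1,K_2)$ if and only if*
$$D_{K_1}(h)+\lambda D_{K_2}(g)>0\quad\text{whenever } Ah+\Omega g=0,\ h\ne0. \tag{5}$$

*Proof.* Since $\Omega$ is injective, nonzero kernel vectors of $\Phi$ have $h\neq0$. Apply the triangle inequality for $\|\cdot\|_p^p$ on and off the $k$ largest entries of $x$. This gives
$$\|x+h\|_p^p\ge\|x\|_p^p+D_k(h)-2\sigma_k(x), \tag{6}$$
which proves sufficiency. If (5) fails, keep the $K_1$ largest entries of $h$ and the $K_2$ largest entries of $g$. The negative of the remaining part has the same measurements and no larger cost. □

**Definition 1.** Let $L_1,L_2\ge1$ be integers and let $N:\mathbb R^m\to[0,\infty)$ be subadditive. We say that $\Phi$ has the *$N$-RIP* if
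$$N(Au)\le L_1\|u\|_\infty^p,\qquad N(\Omega w)\le\lambda L_2\|w\|_\infty^p \tag{7}$$
for all $L_1$-sparse $u$ and $L_2$-sparse $w$, and
$$N(Au+\Omega w)>[u]_{K_1}+\lambda[w]_{K_2} \tag{8}$$
for all $(K_1+L_1-1)$-sparse $u\ne0$ and $(K_2+L_2-1)$-sparse $w$.

**Theorem 1.** *If $\Phi$ has the $N$-RIP for some $N,L_1,L_2$, then (2) recovers at order $(K_1,K_2)$.*

*Proof.* We use a block decomposition, as in [1, 8]. Let $Ah+\Omega g=0$ with $h\ne0$. Let $u$ consist of the $K_1+L_1-1$ largest entries of $h$. Split the rest, in decreasing order of modulus, into blocks $h^1,h^2,\dots$ of size $L_1$, the last possibly shorter.

The largest entry of $h^j$ has rank $K_1+jL_1$. Compare it with the entries of ranks $K_1+(j-1)L_1+1,\dots,K_1+jL_1$. This gives $\sum_jL_1\|h^j\|_\infty^p\le\sigma_{K_1}(h)$.

Decompose $g=w+\sum_jg^j$ in the same way, using $K_2$ and $L_2$. Then $Au+\Omega w=-\sum_jAh^j-\sum_j\Omega g^j$. By (8), subadditivity and (7),
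$$[h]_{K_1}+\lambda[g]_{K_2}<N(Au+\Omega w)\le\sigma_{K_1}(h)+\lambda\sigma_{K_2}(g).$$
This is (5). □

Following [4], let $\delta_{s_1,s_2}$ be the least $\delta$ such that $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ whenever the two parts of $v$ are $s_1$-sparse and $s_2$-sparse.

**Corollary 1.** *Let $\omega=\lambda^{2/(2-p)}$. Program (2) recovers at order $(K_1,K_2)$ if*
$$1+\delta_{L_1,L_2}<Q\,(1-\delta_{K_1+L_1-1,K_2+L_2-1}),\qquad Q=\left(\frac{\min(L_1,\omega L_2)}{K_1+\omega K_2}\right)^{2/p-1}. \tag{9}$$

*Proof.* Take $N(y)=\min(L_1,\omega L_2)^{1-p/2}(1+\delta_{L_1,L_2})^{-p/2}\|y\|_2^p$. Then (7) holds. By Hölder's inequality,
$$[u]_{K_1}+\lambda[w]_{K_2}\le(K_1+\omega K_2)^{1-p/2}\|(u,w)\|_2^p,$$
so (9) implies (8). □

In [1, Theorem 1], $L_i=a_iK_i$ and $a=\min(a_1,a_2)$. The ratio of $L_1$ and $\omega L_2$, in either order, is at most $\gamma^{2p/(2-p)}$ for a parameter $\gamma\ge1$. The hypothesis there reads
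$$1+\delta_{L_1,L_2}<b^2(1-\delta_{K_1+L_1,K_2+L_2}),\qquad b^2=a^{2/p-1}2^{-2/p}\gamma^{-4}>1.$$
Since $K_1+\omega K_2\le2\gamma^{2p/(2-p)}\min(L_1,\omega L_2)/a$, we have $Q\ge2\gamma^2b^2$. Thus Corollary 1 contains that theorem.

For square $\Omega$, the kernel vector $(e_1,-\Omega^TAe_1)$ shows that the hypothesis of [1] needs $(a_2+1)K_2<m$. It also needs $a_2>2^{2/(2-p)}$. These facts give the restrictions quoted in Section 1. A different choice of $N$ avoids them.

**Corollary 2.** *Let $\Omega=I$ and $\alpha,\beta>0$. Suppose that all $(K_1+L_1)$-sparse $u$ satisfy*
$$D_{K_2}(Au)\ge\alpha\|u\|_2^p,\qquad\|Au\|_p^p\le\beta\|u\|_2^p. \tag{10}$$
*Then (2) recovers at order $(K_1,K_2)$ whenever $K_1^{1-p/2}/\alpha<\lambda\le L_1^{1-p/2}/\beta$.*

*Proof.* Take $N=\lambda\|\cdot\|_p^p$ and $L_2=1$. The upper bound on $\lambda$ gives (7). For $K_2$-sparse $w$, (6) gives $\|Au+w\|_p^p\ge\|w\|_p^p+\alpha\|u\|_2^p$. The lower bound on $\lambda$ then gives (8). □

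Such a $\lambda$ exists when $\beta/\alpha<(L_1/K_1)^{1-p/2}$. This extends the condition of [8] to corrupted measurements. Similar trimmed sums appear in [2, 10, 11].

We turn to random matrices. From now on, *Gaussian* means that $A$ has independent $\mathcal N(0,1)$ entries. For variance $1/m$, multiply $\lambda$ by $m^{p/2}$. We abbreviate $K=K_1$.

For a random variable $Y$ and $0\le\rho\le1$, put
$$d_\rho(Y)=\sup_{s\ge0}\Big\{s(1-2\rho)-\mathbb E\big||Y|^p-s\big|\Big\}. \tag{11}$$
For $\rho>0$, the supremum is attained at the upper $\rho$-quantile of $|Y|^p$. Its value is $\mathbb E|Y|^p$ minus twice the contribution of the upper $\rho$-fraction. It is convex and nonincreasing in $\rho$. If $Y$ is a uniformly chosen entry of $y\in\mathbb R^m$, then $D_k(y)=m\,d_{k/m}(Y)$. We use this identity to define $D_k$ for real $k$.

Put $\tau=\theta^p$. Since $0.239\le\rho_p\le1/2$, both $\theta$ and $\tau$ lie in $[1/2,2]$. We will often use
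$$-\min\{1,p\log_+(1/s)\}\le s^p-1\le ps\qquad(s>0). \tag{12}$$
We have $d_{\rho_p}(G)=0$ and $d_1(G)=-\mathbb E|G|^p\le-1/2$. With (12) and convexity, this gives
$$\tau(1-2\rho_p)=\mathbb E\big||G|^p-\tau\big|\le Cp,\qquad d_\rho(G)\le-\tfrac12(\rho-\rho_p)\quad(\rho_p\le\rho\le1). \tag{13}$$

Fix a 1-Lipschitz function $\psi$. For Gaussian $A$ and a unit vector $h$, let
$$F(h)=\sum_{i=1}^m\psi\big(|(Ah)_i|^p\big)-m\,\mathbb E\psi(|G|^p).$$

**Lemma 2.** *Let $u,v$ be unit vectors, $\zeta=\|u-v\|_2$, $\nu=\max(p,1/10)$ and $t>0$. Each of the following fails with probability at most $2e^{-t}$:*
$$|F(u)|\le C\big(p\sqrt{mt}+m^{p/2}(pt)^{1-p/2}\big), \tag{14}$$
$$|F(u)-F(v)|\le C\big(\zeta^\nu p\sqrt{mt}+\zeta^pm^{p/2}(pt)^{1-p/2}\big). \tag{15}$$

*Proof.* For one row $a$ of $A$, put
$$Y=\psi(|\langle a,u\rangle|^p)-\psi(|\langle a,v\rangle|^p),\qquad X=\min(|\langle a,u\rangle|,|\langle a,v\rangle|).$$
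Write $|\langle a,u-v\rangle|=\zeta Z$, where $Z$ is distributed as $|G|$. Then $\mathbb P(X<s)\le2s$ and $|Y|\le(X+\zeta Z)^p-X^p$.

The last expression is nonincreasing in $X$, and $\zeta\le2$. Replacing $X$ by $\zeta X/2$ and using (12), we get
$$|Y|\le\zeta^p\big(p(X+2Z)+\min\{1,p\log_+(1/X)\}\big).$$
Hence $Y$ has subexponential norm at most $Cp\zeta^p$. Since $\min(1,s)\le\sqrt s$, it has subgaussian norm at most $C\sqrt p\,\zeta^p$. We also have
$$|Y|\le p(X+\zeta Z)^p\log(1+\zeta Z/X)\le10p\,(1+X+2Z)(\zeta Z/X)^{1/10}.$$
As $\mathbb EX^{-4/5}\le C$, the Cauchy–Schwarz inequality gives $\|Y\|_{L^4}\le Cp\zeta^{1/10}$. Together with the subexponential bound, this yields $\|Y\|_{L^4}\le Cp\zeta^\nu$.

For $|s|\le c/(p\zeta^p)$, it follows that
$$\mathbb Ee^{sY}\le1+s\mathbb EY+s^2\,\mathbb E\big(Y^2e^{|sY|}\big)\le\exp\big(s\mathbb EY+Cs^2p^2\zeta^{2\nu}\big).$$
Chernoff's bound gives the deviation $C(\zeta^\nu p\sqrt{mt}+\zeta^ppt)$, which implies (15) if $pt\le m$. The subgaussian bound gives the deviation $C\zeta^p\sqrt{mpt}$, which implies (15) if $pt>m$.

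For (14), apply the same two bounds to $Y=\psi(|G|^p)-\psi(1)$, using (12). □

The next lemma is the main estimate. For $p=1$ and $\psi(s)=s$, it is a known type of embedding bound [13]. The point here is the dependence on $p$. The proof is an explicit instance of generic chaining [14].

**Lemma 3.** *There is an absolute constant $C_0$ such that, with probability at least $1-e^{-K\Lambda}$, all unit vectors $h\in\mathbb R^n$ satisfy*
$$|F(h)|\le C_0\Delta\big(1+K^{p/2-1}\|h\|_p^p\big). \tag{16}$$

*Proof.* For $z\in\mathbb Z^n$, put
$$t(z)=3K\Lambda+\sum_{z_i\ne0}\big(\Lambda+1+2\log|z_i|\big).$$
Then
$$\sum_ze^{-t(z)}=e^{-3K\Lambda}\Big(1+\frac{\pi^2}3e^{-\Lambda-1}\Big)^n\le e^{-5K\Lambda/2}.$$
For all nonzero $z,z'$, apply (14) to $z/\|z\|_2$ with $t=t(z)$, and apply (15) to the normalized pair with $t=t(z)+t(z')$. The total failure probability is at most $4e^{-5K\Lambda/2}\le e^{-K\Lambda}$. Assume that all these inequalities hold.

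Let $H=(1+p\Lambda)K\le2K\Lambda$. The weighted arithmetic–geometric mean inequality gives $m^{p/2}H^{1-p/2}\le H+p\sqrt{mH}$. Therefore
$$p\sqrt{m\Lambda q}+m^{p/2}\big((1+p\Lambda)q\big)^{1-p/2}\le3\Delta\,(q/K)^{1-p/2}\qquad(q\ge K). \tag{17}$$

Fix a unit vector $h$, and define the real number $k\ge K$ by $k^{1-p/2}=K^{1-p/2}+\|h\|_p^p$. We must show that $|F(h)|\le CR$, where $R=\Delta(k/K)^{1-p/2}$.

*The chain.* Put
$$\kappa_0=\min(\Lambda,1/p),\qquad\kappa_{j+1}=\kappa_j+\min(\kappa_j,1/p),\qquad\eta_j=e^{-\kappa_j}/\sqrt k.$$
Let $z^j$ be $h/\eta_j$ with every entry rounded toward zero. Then
$$\|h-\eta_jz^j\|_2^2\le\eta_j^{2-p}\|h\|_p^p\le e^{-\kappa_j}\le e^{-1}.$$
Hence $\|\eta_jz^j\|_2\ge1/3$, and $u^j=z^j/\|z^j\|_2$ tends to $h$. Define the nondecreasing sequence
$$q_j=k+\sum_{|h_i|\ge\eta_j}\Big(1+\log\frac{|h_i|^p}{\eta_j^p}\Big).$$
The vectors $\eta_jz^j$ and $\eta_{j+1}z^{j+1}$ differ in at most $q_{j+1}$ entries, each by at most $\eta_j$. Thus
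$$\zeta_j:=\|u^{j+1}-u^j\|_2\le C\min\big(e^{-\kappa_j/2},\ \eta_j\sqrt{q_{j+1}}\big). \tag{18}$$

If $\kappa_j\le2/p$, then $z^j$ has at most $\|h\|_p^p/\eta_j^p\le e^2k$ nonzero entries. Each of them satisfies $\log|z^j_i|\le\kappa_j+kh_i^2$. So
$$t(z^j)\le Ck(\Lambda+\kappa_j)\qquad\text{if }\kappa_j\le2/p. \tag{19}$$
In particular, (14) and (17) give $|F(u^0)|\le CR$.

*Steps with $\kappa_j<1/p$.* Here $\kappa_j=2^j\Lambda$ and $\kappa_{j+1}<2/p$. By (15), (18) and (19),
$$|F(u^{j+1})-F(u^j)|\le C\Big(e^{-\kappa_j/20}p\sqrt{mk\kappa_j}+m^{p/2}(pk\kappa_j)^{1-p/2}\Big).$$
Since $\kappa_j$ doubles and $p\kappa_j<1$, these terms sum to at most $C(p\sqrt{mk}+m^{p/2}k^{1-p/2})$. By (17), this is at most $CR$.

*Steps with $\kappa_j\ge1/p$.* Here $\eta_{j+1}^p=\eta_j^p/e$. Moreover, $\zeta_j^\nu\le C\sqrt p\,\zeta_j^p$. This is immediate for $p\ge1/20$, and for smaller $p$ it follows from $\zeta_j\le Ce^{-1/(2p)}$.

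The definitions give $p\,t(z^j)\le3(1+p\Lambda)q_j$ for every $j$. Thus (15), (17) and (18) yield
$$|F(u^{j+1})-F(u^j)|\le C\zeta_j^p\Delta\,(q_{j+1}/K)^{1-p/2}\le C\Delta K^{p/2-1}\eta_{j+1}^pq_{j+1}.$$
Summing over these steps, one coordinate at a time, gives
$$\sum_j\eta_{j+1}^pq_{j+1}\le k^{1-p/2}+\|h\|_p^p\sum_{r\ge0}(2+r)e^{-r}\le Ck^{1-p/2}.$$
So these steps also contribute at most $CR$. Since $F$ is continuous, the proof is complete. □

**Theorem 2.** *Let $0<p\le1$, let $A$ be Gaussian, and let $\Omega$ be a fixed matrix with orthonormal columns. With probability at least $1-e^{-K_1\Lambda}$, program (2) recovers at order $(K_1,K_2)$ whenever*
$$\lambda=K_1^{1-p/2}/\Gamma,\qquad C_0\Delta\le\Gamma\le(\rho_pm-K_2)/4. \tag{20}$$
*On the same event and under (20), for arbitrary $x$ and $f$, every minimizer satisfies*
$$\|\hat x-x\|_2^p\le2K_1^{p/2-1}\big(\sigma_{K_1}(x)+\lambda\sigma_{K_2}(f)\big). \tag{21}$$

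*Proof.* Complete $\Omega$ to an orthogonal matrix and multiply (1) by its transpose. The new $A$ is again Gaussian, and every kernel vector $(h,g)$ now has $D_{K_2}(g)=D_{K_2}(Ah)$.

Apply Lemma 3 with $\psi(s)=|s-\tau|$, take $s=\tau$ in (11), and use (13). For all unit $h$,
$$D_{K_2}(Ah)\ge2\tau(\rho_pm-K_2)-C_0\Delta\big(1+K^{p/2-1}\|h\|_p^p\big). \tag{22}$$
By (20) and $\tau\ge1/2$, we get $\lambda D_{K_2}(Ah)\ge3K^{1-p/2}-\|h\|_p^p$. Hölder's inequality gives $D_K(h)\ge\|h\|_p^p-2K^{1-p/2}$. By homogeneity, every kernel vector therefore satisfies
$$D_K(h)+\lambda D_{K_2}(g)\ge K^{1-p/2}\|h\|_2^p.$$
Lemma 1 gives recovery. Applying (6) to both parts of a minimizer gives (21). □

The choice $\Gamma=C_0\Delta$ requires no knowledge of $K_2$ or of any RIP constant. It works whenever
$$m\ge2K_2+C(K_1+pK_1\Lambda+pK_2).$$
Indeed, $4C_0\Delta\le pm/10+C(K_1+pK_1\Lambda)$, while $(\rho_p-p/10)^{-1}\le2+Cp$ by (13) and $\rho_p\ge0.239$. This proves the upper bound in (4).

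Lemma 3 also verifies the deterministic condition (10). Let $K_2\le(\rho_p-\varepsilon)m$ and $L_1=\lceil25/\varepsilon^2\rceil K_1$. If $m\ge C(\varepsilon)K_1(1+p\Lambda)$, the right side of (16) is at most $\varepsilon m/2$ on $(K_1+L_1)$-sparse unit vectors. Then (22), and (16) with $\psi(s)=s$, give (10) with $\alpha=\varepsilon m/2$ and $\beta=2m$, with probability at least $1-2e^{-K_1\Lambda}$. Thus Theorem 1 itself reaches every fraction below $\rho_p$.

## 3. LIMITS OF RECOVERY

The experiments in [1] ask how many corruptions (2) tolerates. We answer this question for uniform recovery. In this section $\Omega$ is square, so after a rotation we may take $\Omega=I$. By Lemma 1, recovery for any $\lambda$ implies
$$D_{K_2}(Ah)>0\quad\text{for all $K$-sparse }h\ne0. \tag{23}$$

**Theorem 3.** *Let $\Omega$ be square, let $K_1\ge2$, and let $A$ be any real matrix. If (2) recovers at order $(K_1,K_2)$ for some $\lambda$, then*
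$$m-2K_2\ge c\,(K_1+pK_1\Lambda+pm), \tag{24}$$
$$K_2<\big(\rho_p+6/\sqrt{K_1}\big)m. \tag{25}$$

*Proof. Step 1: the first two terms of (24).* As in the Singleton bound, delete $\min(2K_2,m)$ rows of $A$. Call the remaining matrix $A'$ and its number of rows $m'$. If $A'h=0$ and $h\ne0$, then $Ah$ is $2K_2$-sparse. Hence $D_{K_2}(Ah)\le0$, and (5) gives $D_K(h)>0$.

So $\ell_p$ minimization with $A'$ recovers all $K$-sparse vectors. In particular $m'\ge K$, and thus $m'=m-2K_2$. By [9], recovery of all $2s$-sparse vectors by $\ell_p$ minimization requires
$$m'\ge\frac{ps}{\log9}\log\frac n{4s}.$$
Take $s=\lfloor K/2\rfloor$ and combine this with $m'\ge K$. We obtain $m-2K_2\ge c(K+pK\Lambda)$.

The remaining steps use only (23) for the matrix $B$ formed by the first $K$ columns of $A$. By compactness of the sphere, this condition is open. We may therefore assume that $B$ has no zero entry and that any $K$ of its rows are independent.

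*Step 2: the last term of (24).* Suppose that $m-2K_2\le pm/1000$, and let $y=Bh$ with $h\ne0$. By (11) and (23), some $s>0$ satisfies
$$\sum_i\big||y_i|^p/s-1\big|<pm/1000.$$
For more than 90% of the indices, the summand is at most $p/100$. At those indices, $0.99\le|y_i|/s^{1/p}\le1.011$.

Put $r_i=B_{i2}/B_{i1}$, and apply this to $h=e_1$ and $h=e_2-te_1$. For every real $t$, more than 80% of the numbers $|r_i-t|$ lie in an interval $[d,1.05d]$ with $d=d(t)>0$.

Let $t$ be a median of the $r_i$. More than 30% of the numbers $r_i-t$ then lie in $[d,1.05d]$, and more than 30% lie in $[-1.05d,-d]$. On these two groups, $|r_i-(t+d)|$ is at most $0.05d$ and at least $2d$, respectively. This contradicts the property just proved, applied at $t+d$. Hence (24) holds.

*Step 3: proof of (25).* We combine the normalizations of Lewis [15] and Forster [16]. Let $b_i\in\mathbb R^K$ be the rows of $B$. Among matrices $M$ with $\det M=1$, minimize
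$$\frac1m\sum_i\log\|Mb_i\|_2+\frac1p\log\sum_i\|Mb_i\|_2^p.$$
The first term is bounded below, by Hadamard's inequality averaged over all sets of $K$ rows. The second tends to infinity with $\|M\|$. So a minimizer exists. For this $M$, put
$$s_i=\|Mb_i\|_2,\qquad\xi_i=Mb_i/s_i,\qquad w_i=s_i^p\Big/\sum_js_j^p.$$
Differentiating along $e^{tX}M$, for symmetric $X$ of trace zero, gives
$$\sum_i\Big(\frac1m+w_i\Big)\xi_i\xi_i^T=\frac2KI. \tag{26}$$

Let $g$ be standard normal in $\mathbb R^K$, and let $h=M^Tg$. Then $(Bh)_i=s_iG_i$, where $G_i=\langle\xi_i,g\rangle$. For an even function $\chi$, the Hermite expansion gives
$$\operatorname{Cov}(\chi(G_i),\chi(G_j))\le\langle\xi_i,\xi_j\rangle^2\operatorname{Var}\chi(G).$$
By (26), both $m^{-1}\sum_i\chi(G_i)$ and $\sum_iw_i\chi(G_i)$ have variance at most $(2/K)\operatorname{Var}\chi(G)$.

Put $\rho=\rho_p+4/\sqrt K$. We may assume $\rho<1$. Choose $\theta'$ with $\mathbb P(|G|>\theta')=\rho$, and let $S=\{i:|G_i|>\theta'\}$. Then $|S|/m$ has mean $\rho$ and variance at most $1/(2K)$. By (13), the variable
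$$V=\sum_{i\notin S}w_i|G_i|^p-\sum_{i\in S}w_i|G_i|^p$$
has mean $d_\rho(G)\le-2/\sqrt K$. Its variance is at most $2/K$.

Chebyshev's inequality gives $\mathbb P(V\ge0)\le1/2$ and $\mathbb P(|S|/m>\rho+2/\sqrt K)\le1/8$. So some outcome has $D_{|S|}(Bh)<0$ and $|S|\le(\rho_p+6/\sqrt K)m$. By (23), $K_2<|S|$. □

Since $m\ge K_2$, (24) completes the proof of (4). By (25), no sufficient condition can improve the fraction reached by Theorem 1 as $K_1\to\infty$. We finally show that the loss $\Delta$ in Theorem 2 is necessary.

**Theorem 4.** *Let $\Omega$ be square, let $K_1\ge3$, and let $A$ be Gaussian. With probability at least $1-C/\sqrt{K_1\Lambda}$, all $K_2$ and $\lambda$ for which (2) recovers at order $(K_1,K_2)$ satisfy $K_2\le\rho_pm-c\Delta$.*

*Proof.* Let $C_1$ be a large absolute constant. If $K\Lambda\ge C_1m$, then $\Delta\le2(K+pK\Lambda)$. In that case (13) and (24) give
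$$\rho_pm-K_2\ge c(K+pK\Lambda)-Cpm\ge c'\Delta.$$
So assume $K\Lambda<C_1m$. We may also assume $K\le m$, since otherwise recovery is impossible. Then $\Delta\le C\max(K,p\sqrt{mK\Lambda})$ and $\Delta\le Cm$.

It suffices to find a $K$-sparse $h\ne0$ with
$$D_{\rho_pm}(Ah)\le-c\Delta,\qquad D_0(Ah)\le Cm. \tag{27}$$
Indeed, convexity and monotonicity then give $D_k(Ah)\le0$ for all $k\ge\rho_pm-c'\Delta$, and (23) applies.

We need a sampling estimate. Let $Y$ have density at most $1$ and subgaussian norm at most $C$, and let $y$ consist of $m'\le m$ independent copies of $Y$. Let $P$ and $\hat P$ be the true and empirical distribution functions of $|Y|^p$. By (12), $\mathbb P(||Y|^p-1|>pz)\le Ce^{-cz}$. The integrand in (11) is 1-Lipschitz in $|Y|^p$, so
$$\mathbb E\sup_\rho\big|D_{\rho m'}(y)-m'd_\rho(Y)\big|\le m'\,\mathbb E\!\int|\hat P-P|\le\sqrt m\int\sqrt{P(1-P)}\le Cp\sqrt m. \tag{28}$$
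By Markov's inequality, this supremum is below any prescribed constant multiple of $\Delta$, except with probability $C/\sqrt{K\Lambda}$.

*Case 1: $K\ge p\sqrt{mK\Lambda}$.* Let $j=\lfloor K/2\rfloor$. Using only the first $j$ rows, choose a unit vector $h$ that they annihilate and that is supported on the first $K$ coordinates. The other $m'=m-j$ entries of $Ah$ are independent standard normals. For $\rho=\rho_pm/m'\le1$, (13) gives
$$m'd_\rho(G)\le-\rho_pj/2\le-c\Delta.$$
Now (28) yields (27).

*Case 2: $K<p\sqrt{mK\Lambda}$.* We first construct a small perturbation of the normal law. Put
$$\chi(x)=\big||x|^p-\tau\big|/p,\qquad\tilde\chi(x)=\mathbb E\chi\big((x+G)/\sqrt2\big).$$
Uniformly in $p$,
$$\tfrac12\log_+(|x|/\theta)\le\chi(x)\le C\big(1+|x|+\log_+(1/|x|)\big).$$
Hence some absolute constant $x_0>0$ satisfies $\tilde\chi(x_0)\ge\tilde\chi(0)+1$. Differentiating the Gaussian kernel shows that $\tilde\chi''$ is bounded on bounded sets, uniformly in $p$.

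Let $b=1_{[0,x_0]}/\varphi$, where $\varphi$ is the standard normal density. Then $b$ is bounded and $\mathbb E\,b(G)\tilde\chi'(G)\ge1$. For independent standard normals $G',G''$ and $0<\mu\le1$, let
$$Y=\big(G'+\mu b(G')+G''\big)/\sqrt2.$$
Taylor's formula gives $\mathbb E\chi(Y)\ge\mathbb E\chi(G)+\mu-C\mu^2$.

Let $J(s)$ be the concave function in braces in (11), with $\rho=\rho_p$. By (13), $J(\tau)\le-p\mu+Cp\mu^2$. The variable $Y$ differs from a standard normal by at most $C\mu$. Hence, for small $\mu$,
$$|J'(\tau)|=2\,\big|\mathbb P(|Y|>\theta)-\rho_p\big|\le C\mu,$$
and the quantile that maximizes $J$ is within $Cp\mu$ of $\tau$. By concavity, for $\mu$ below an absolute constant,
$$d_{\rho_p}(Y)\le-p\mu+Cp\mu^2\le-p\mu/2. \tag{29}$$
Take $\mu=c_2\sqrt{K\Lambda/m}$, where $c_2$ is a sufficiently small absolute constant.

We now realize this law with a sparse vector. Write $A=[a\ A']$. Apply $b$ entrywise and write $b(a)=\|b(a)\|_2\,\xi$, where $\xi$ is a unit vector depending only on $a$. Let $G_0$ be an auxiliary independent standard normal.

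Let $T$ be the maximum of $\langle\xi,A'v\rangle$ over unit $(K-1)$-sparse $v$. It is the Euclidean norm of the $K-1$ largest moduli among $n-1$ independent standard normals. Thus $\mathbb ET\ge c\sqrt{K\Lambda}$ and $\operatorname{Var}T\le1$. Also $\mu\|b(a)\|_2\le Cc_2\sqrt{K\Lambda}$. So, with probability at least $1-C/(K\Lambda)$,
$$T\ge|G_0|+\mu\|b(a)\|_2.$$
On this event, since $K-1\ge2$, we can choose a unit $(K-1)$-sparse $v$ with
$$\langle\xi,A'v\rangle=G_0+\mu\|b(a)\|_2.$$
Off this event, take a fixed such $v$ without this constraint. In both cases, choose $v$ as a function of $(a,A'^T\xi,G_0)$.

Given these variables, $(I-\xi\xi^T)A'v$ is standard normal on $\xi^\perp$. Hence $g=(I-\xi\xi^T)A'v+G_0\xi$ is standard normal in $\mathbb R^m$ and independent of $a$. On the event above, the $K$-sparse vector $h=(1,v)/\sqrt2$ satisfies
$$Ah=\big(a+\mu b(a)+g\big)/\sqrt2.$$
The right side consists of $m$ independent copies of $Y$. Since $mp\mu\ge c\Delta$, (28) and (29) yield (27). □

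## 4. CONCLUSIONS

The recovery theorem of [1] is one instance of a criterion that also has an $\ell_p$ form. For $\Omega=I$, that form reaches every corruption fraction below $\rho_p$, which no matrix can exceed as $K_1\to\infty$. For Gaussian matrices, square $\Omega$ and $K_1\ge3$, the number of measurements that is necessary and sufficient to correct a fraction $\rho_p-\varepsilon$ is
$$m\asymp\frac{K_1}\varepsilon+\Big(\frac p\varepsilon+\frac{p^2}{\varepsilon^2}\Big)K_1\log\frac{en}{K_1},$$
with the probabilities stated in Theorems 2 and 4. The absolute constants have not been optimized. All results concern global minimizers, and for $p<1$ we make no claim that these can be computed efficiently.
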